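\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\teq}{\approx}
\newcommand{\band}{\mathbin{\&}}
\newcommand{\bnot}{{\sim}}
\newcommand{\lmod}{\ell_{\mathrm{mod}}}
\newcommand{\lmul}{\ell_{\mathrm{mul}}}
\newcommand{\Eval}{\mathsf{eval}}
\newcommand{\Acc}{\mathsf{acc}}
\newcommand{\Easy}{\mathsf{easy}}
\newcommand{\EE}{\boldsymbol{E}}
\newcommand{\exqed}{\hfill$\triangle$}

\begin{document}

\title{Unconditional Lower Bounds for Invertibility Conditions
and Word-Level Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
An invertibility condition states, without quantifiers, when a bit-vector
literal can be solved for one of its variables. For literals with one operator,
Niemetz et al.\ gave conditions whose form does not depend on the bit-width. We
prove, with no complexity-theoretic assumption, that the two-operator literal
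$(x \band a) \bmod b \teq c$ has no condition of bounded size. At all widths
$n$ outside a set of arbitrarily small logarithmic density, a condition needs
$\Omega(\log n/\log\log n)$ word operations. It may use every SMT-LIB operator,
including multiplication and division, and numerals of up to $n^\gamma$ bits,
for any fixed $\gamma<1/2$. At each such width a single unsolvable instance
forces the bound: no smaller formula of this kind is true at the instance and
implies unsolvability. The bound therefore also holds for conflict
explanations, and for the running time of word RAM programs of any length with
tables of $2^{n^\gamma}$ such numerals. This improves exponentially on Ajtai's
lower bounds for eliminating a quantifier over machine words.
\end{abstract}

\section{Introduction}

Word-level methods for bit-vectors aim to reason about a constraint at a cost
that does not grow with its bit-width. Their basic step is to remove a variable
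$x$ from a constraint and to describe what remains by a small formula over the
other variables. Niemetz, Preiner, Reynolds, Barrett and Tinelli~\cite{NPRBT18}
carried out this step for the literals that apply one standard operator to $x$.
For example, $x \band a \teq c$ has a solution exactly when $c \band a \teq c$,
and $x \bmod b \teq c$ has one exactly when $\bnot(-b) \geq_u c$. They call
such formulas \emph{invertibility conditions}. They apply them recursively to
\emph{linear} literals, in which $x$ occurs once, and they propose conditions
for several constraints and quantifier elimination as further goals.

How far can this approach go? Composing the two examples gives the literal
\[
  \lmod[x]:\qquad (x \band a) \bmod b \teq c .
\]
It is not easy to rule out a short condition for $\lmod$. A few multiplications
and divisions can do a great deal of parallel work on a long word, and bit-wise
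operators destroy the algebraic structure on which lower bounds for arithmetic
rely. An NP-hardness proof would exclude a short condition only under an
unproved assumption.

We show without such an assumption that $\lmod$ has no condition of bounded
size. We also show that it does not help to split the condition into lemmas and
to find them on demand, as model-constructing solvers do. Some unsolvable
instance violates no small valid lemma at all. Both statements concern formulas
whose numerals are \emph{short}, which at width $n$ means smaller than
$2^{n^\gamma}$ for a fixed $\gamma<1/2$. For lemmas, some restriction of this
kind is necessary, because three $n$-bit numerals can name the instance.

In detail, the \emph{contributions} are as follows. Fix $\eta>0$. Each bound
holds for all widths outside a set of upper logarithmic density at most $\eta$,
and for all but a fraction $\eta$ of the powers of two. The implied constants
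depend on $\eta$, $\gamma$ and the set of operators.

\begin{itemize}
\item Every invertibility condition for $\lmod$ with short numerals has size
  $\Omega(\log n/\log\log n)$, and size $n^{\Omega(1/d)}$ if its depth is a
  constant $d$. The same holds for a linear literal without division, and for a
  conjunction of two one-operator literals. The bounds remain true if finitely
  many operators are added, provided that each is computable in logarithmic
  space and also in quasi-linear time.
\item There is an unsolvable instance such that these bounds hold for every
  formula with short numerals that is true at the instance and implies
  unsolvability. Hence no conjunction of smaller formulas, however many, is an
  invertibility condition.
\item There is an unsolvable instance on which every word RAM program that
  decides solvability takes $\Omega(\log n/\log\log n)$ steps. The program may
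  depend on $n$, have any length, and use short numerals and an arbitrary table
  of short values at short addresses.
\item A complete set of instantiations for $\lmod$ has $n^{\Omega(1)}$ members
  if these are terms of bounded size, with short numerals and with choice
  expressions over one-operator literals.
\end{itemize}

\noindent\emph{Related work.}
Width-independent proofs of conditions from~\cite{NPRBT18} were given
in~\cite{NPRZBT19,EVZBT19}. Word-level explanations for fragments of the theory
are constructed in~\cite{GJD20,REKBK24}. The complexity of quantified
bit-vector formulas is known when the formula is part of the
input~\cite{JS18}, whereas our formula is fixed.

The closest results are due to Ajtai~\cite{Ajt12,Ajt13}. He proved that words
with arithmetic and bit-wise operations do not admit quantifier elimination
uniformly in the width. For a specially constructed term $F$ and infinitely
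many widths $n=2^j$, he showed that a term deciding $\exists x.\,F(x,y)=0$ has
depth $\Omega(\sqrt{\log\log n})$. He also showed that no RAM program decides
it with both length and time $o(\sqrt{\log\log n}/\log\log\log n)$. We know of
no later improvement. Our corresponding bounds are $\Omega(\sqrt{\log n})$ for
depth and $\Omega(\log n/\log\log n)$ for time, with no limit on the length of
the program.

Like Ajtai's, our proof is an indirect diagonalization. It follows the scheme
of Fortnow's time-space tradeoffs for satisfiability~\cite{For00}, which has
been extended to machines with short advice~\cite{Tou01} and to uniform
threshold circuits~\cite{AK10}. We use Nepomnja\v{s}\v{c}i\u{\i}'s simulation
of small space by alternation~\cite{Nep70} and Kannan's hard
functions~\cite{Kan82}. This scheme needs an algorithm with a short
description, which an arbitrary family of lemmas does not provide. We obtain
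one by applying the covering argument of Fortnow and Santhanam~\cite{FS11} to
the validity of the lemmas themselves. That argument has been used to bound
instance compression and instance complexity under the assumption
$\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$~\cite{FS11,BH08,DvM14}.

\section{Preliminaries}
\label{sec:prelim}

We use the SMT-LIB theory of fixed-size bit-vectors, in the notation
of~\cite{NPRBT18}. In particular, $s \bmod 0 = s$ and $s \div 0 = \bnot 0$.
Booleans are bit-vectors of width one. We write $\log$ for the binary
logarithm. A set $W$ of widths is \emph{$\eta$-sparse} if
\[
  \limsup_{N\to\infty}\frac{1}{\ln N}\sum_{n\in W,\ n\le N}\frac1n\le\eta
  \qquad\text{and}\qquad
  \limsup_{J\to\infty}\frac{|\{j\le J : 2^j\in W\}|}{J}\le\eta .
\]

\begin{definition}[Admissible Operator]
An \emph{operator} maps a tuple of bit-vectors and a width $w$, given in unary,
to a bit-vector of width $w$. It is \emph{admissible} if one Turing machine
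computes it in logarithmic space, and a possibly different multi-tape machine
computes it in time $l\log^{O(1)} l$ on inputs of length $l$.
\end{definition}

Indices, such as those of extract, are passed as arguments, and ill-sorted
applications return $0$. All SMT-LIB bit-vector operators and predicates are
admissible. For multiplication and division, see~\cite{SS71,BZ10} for the time
bound and~\cite{CDL01,HAB02} for the space bound.

A few conditions in~\cite{NPRBT18} have the form
$\bigvee_{i=0}^{n}(s\diamond i)\bowtie t$, with a shift $\diamond$ and a
comparison $\bowtie$. Each of these is an admissible predicate of $s$ and $t$,
and a satisfying $i$ can be found within the same bounds. In logarithmic space
one tries every $i$. For the time bound, $t$ and all values $s\diamond i$ are
substrings of one string of length $O(n)$, and its substrings of length $n$ can
be ranked by $O(\log n)$ rounds of sorting~\cite{KMR72}.

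Throughout, we fix a number $0<\gamma<1/2$ and a finite set $\mathcal O$ of
admissible operators. We assume that $\mathcal O$ contains the operators just
mentioned, negation, and conjunction and disjunction of any arity.

A \emph{formula at width $n$} is a rooted directed acyclic graph in which every
node has a width and the root has width one. Its leaves are numerals or
parameters of width $n$, and its inner nodes apply operators from $\mathcal O$.
Its \emph{depth} is the length of a longest path. Its \emph{size} is the number
of edges plus the sum of $\lceil w/n\rceil$ over the widths $w$ of its nodes,
so a value that fills $k$ words counts $k$ times. A numeral is \emph{short} if
its value is less than $2^{n^\gamma}$. An \emph{$(S,d)$-formula} has size at
most $S$, depth at most $d$, and only short numerals. Longer numerals can be
assembled from short ones, at a cost in size. For large $n$ the numeral $n$ is
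short, and $\bnot0$ and the extreme signed values are terms of constant size.
Thus every condition in~\cite{NPRBT18} is an $(O(1),O(1))$-formula.

Besides $\lmod$ we consider the literal
\[
  \lmul[x]:\qquad ((x \band a)\cdot b) \band a' \teq c ,
\]
and $\ell$ stands for either of the two. An \emph{instance} $p$ of width $n$
assigns $n$-bit values to the parameters of $\ell$, that is, to its variables
other than $x$. It is \emph{solvable} if it satisfies $\exists x.\,\ell[x]$. An
\emph{invertibility condition} at width $n$ is a formula that is true at
exactly the solvable instances.

A \emph{circuit} is a Boolean circuit of binary NAND gates with one output. Its
size counts inputs and gates. A \emph{quantified circuit} with $k$ blocks has
the form $Q_1u_1\cdots Q_ku_k.\,C(u_1,\dots,u_k,v)$, where the $u_i$ and $v$
are tuples of Boolean variables and $Q_i\in\{\exists,\forall\}$. Its size is
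that of $C$. An \emph{existential circuit} has a single, existential block.
Tuples of strings are encoded by doubling each bit and inserting separators. We
use the closure of logspace functions under composition, and the following
standard result~\cite{PF79,Coo88}; for the space bound see~\cite{For00,AB09}.

\begin{proposition}
\label{prop:cook}
For every multi-tape Turing machine there is a logspace algorithm that, given
$l\le T$ in unary, outputs an existential circuit of size $T\log^{O(1)}T$ that
is true at $z\in\{0,1\}^l$ exactly when the machine accepts $z$ within $T$
steps.
\end{proposition}

\section{Encoding Circuits as Linear Literals}
\label{sec:encoding}

We first show that $\ell$ at width $n$ can express the satisfiability of any
circuit of size almost $n$. The small loss matters, since we will apply the
encoding repeatedly to its own consequences. A \emph{template} $p(v)$ is an
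instance in which each bit is $0$, $1$, or one of the Boolean variables $v$.

\begin{lemma}
\label{lem:encode}
There are a constant $c_0$ and a logspace algorithm that, given a circuit
$C(u,v)$ of size $s\ge2$ and a width $n\ge c_0s\log^3s$ in unary, outputs a
template $p(v)$ of width $n$ such that, for all $v$, the instance $p(v)$ is
solvable if and only if $\exists u.\,C(u,v)$.
\end{lemma}

\begin{proof}
We write $C$ as a system of linear equations, rearrange it so that few patterns
of coefficients occur, and evaluate all equations by one multiplication.

\smallskip\noindent\emph{Equations.}
Take a $0/1$ unknown for each node of $C$, and another one, $h_g$, for each
gate $g$. Name the unknowns by distinct numbers below $2s$. For a gate $g$ with
children $g'$ and $g''$, write
\[
  g'+g''+2g+h_g=3 .
\]
This can be solved for $h_g\in\{0,1\}$ exactly when $g=\lnot(g'\land g'')$. Add
equations that set the output to $1$ and the $i$-th free input to $v_i$. The
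system is solvable if and only if $\exists u.\,C(u,v)$. List the occurrences of
unknowns, equation by equation, and call them \emph{tokens}. There are $L\le5s$
tokens, each carrying the name of its unknown. Let
$\lambda=\lceil\log 10s\rceil$.

\smallskip\noindent\emph{Rearrangement.}
We sort the tokens by name, using the method for permuting the bits of a word
in~\cite[Ch.~7]{War12}. The tokens pass through a sequence of rows, each with
cells $0,\dots,2L-1$. In row $0$, token $j$ is in cell $j$. There is one pass
for each $i=0,\dots,\lambda-1$, which starts with the tokens in cells
$0,\dots,L-1$ and adds $\lambda+1$ rows.

In the first new row, each token whose name has bit $i$ set moves by $+L$. Let
$q_0<\dots<q_{L-1}$ be the occupied cells, and let $\Delta_j=q_j-j$. Then
$0\le\Delta_0\le\dots\le\Delta_{L-1}<2^\lambda$. In the following rows, for
$h=1,\dots,\lambda$, the token from cell $q_j$ is in cell
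$q_j-(\Delta_j\bmod2^h)$. No two tokens meet, because for $j<j'$
\[
  (\Delta_{j'}\bmod 2^h)-(\Delta_j\bmod 2^h)
  \;\le\;\Delta_{j'}-\Delta_j\;<\;q_{j'}-q_j .
\]
The pass ends with that token in cell $j$, so it is a stable sort by bit $i$.
After all passes, tokens with the same name are consecutive. Add a last row in
which no token moves. There are $O(\lambda^2)$ rows, and every move is by $0$,
by $+L$, or by $-2^h$ with $0\le h<\lambda$.

Number all cells row by row as $0,\dots,V-1$, so that $V=O(s\lambda^2)$. Give
cell $\alpha$ a new $0/1$ unknown $X_\alpha$, and impose the following
equations.
\begin{enumerate}
\item The original equations, with token $j$ replaced by $X_j$.
\item $X_\alpha+X_\beta=1$, whenever $\alpha$ and $\beta$ hold the same token
  in consecutive rows.
\item $X_\alpha+X_\beta=1$, whenever $\alpha$ is cell $q+1$ of the second last
  row, $\beta$ is cell $q$ of the last row, and they hold tokens with the same
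  name.
\end{enumerate}
By~2, the value of each token is complemented from one row to the next. Given
this, 3 says that tokens with the same name have the same value in row $0$. So
the new system is solvable if and only if the original one is.

Each equation has the form $\sum_jf_jX_{q+j}=t$, where $t$ is $1$, $3$ or some
$v_i$, and different equations have different pairs $(f,q)$. The pattern $f$ is
$(1,1,2,1)$, or $(1)$, or $(1,0,\dots,0,1)$ with one of $O(\lambda)$ lengths.
Let $f^0,\dots,f^{P-1}$ be the patterns that occur, so that $P=O(\lambda)$.

\smallskip\noindent\emph{Multiplication.}
Let $D=2VP$ and
\[
  X(z)=\sum_{\alpha<V}X_\alpha z^\alpha,\qquad
  B(z)=\sum_{\tau<P}\sum_j f^\tau_j\,z^{2V\tau+V-1-j}.
\]
In $X(z)B(z)$, pattern $\tau$ contributes only to the exponents from $2V\tau$
to $2V\tau+2V-2$. Hence the degree is less than $D$, all coefficients lie in
$\{0,\dots,5\}$, and they are the octal digits of $X(8)B(8)$. The digit in
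position $2V\tau+V-1+q$ is $\sum_jf^\tau_jX_{q+j}$. Call a position below $D$
\emph{fixed} if it corresponds in this way to an equation, and \emph{free}
otherwise. The \emph{target} of a fixed position is the right-hand side of its
equation. We now give the parameters in octal; digits not mentioned are $0$.

For $\lmul$, let $a$ have digit $1$ in positions $0,\dots,V-1$, and let
$b=B(8)$. In the fixed positions, let $a'$ have digit $7$ and let $c$ have the
targets. The values of $x\band a$ are the numbers $X(8)$, and the literal
states that all equations hold.

For $\lmod$, let $a$ have digit $1$ in positions $D+1,\dots,D+V$ and digit $7$
in the free positions. Let $b=8^{D+1}-B(8)$. Let $c$ have the targets in the
fixed positions and digit $7$ in the free ones. The values of $x\band a$ are
the numbers $8^{D+1}X(8)+Y$, where $Y$ has arbitrary digits in the free
positions and $0$ elsewhere. Since $X(8)B(8)+Y<2\cdot8^D<b$, we have
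\[
  (x\band a)\bmod b=X(8)B(8)+Y .
\]
Subtracting $c$ digit by digit gives $\sum_{i<D}\rho_i8^i$ with
$-7\le\rho_i\le5$. Such a sum vanishes only if every $\rho_i$ does, since the
lowest non-zero $\rho_i$ would be divisible by $8$. In a fixed position,
$\rho_i=0$ is the corresponding equation. In a free position, it holds for a
suitable digit of $Y$. So the instance is solvable if and only if the system
is.

In both cases all numbers fit into $3(D+V+1)=O(s\log^3s)$ bits, and $v$ enters
only as single bits of $c$. At the start of pass $i$, the cell of token $j$ is
the lexicographic rank of the pair (name of $j$ modulo $2^i$, $j$), which can
be found by counting. The ranks for $i$ and $i+1$ determine its cell in each
row of the pass. Hence the template is computable in logarithmic space.
\qed
\end{proof}

\section{Explanations for Bit-Vector Constraints}
\label{sec:main}

An invertibility condition accounts for all unsolvable instances at once. In
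this section we prove a lower bound for the easier task of accounting for one.

\begin{definition}[Explanation]
A formula at width $n$ is \emph{sound} if it is true only at unsolvable
instances. An \emph{explanation} of an instance $p$ is a sound formula that is
true at $p$. A width is \emph{$(S,d)$-explainable} if each unsolvable instance
of that width has an $(S,d)$-formula as an explanation.
\end{definition}

\begin{example}
For $\lmod$, the formulas $a<_uc$ and $b\not\teq0\land b\le_uc$ are sound. The
negation of an explanation of $p$ is a lemma that follows from $\ell$ and is
false at $p$, like the interpolants of~\cite{GJD20}. The negation of an
invertibility condition explains every unsolvable instance.
\exqed
\end{example}

The definition does not limit the number of explanations, and it does not ask
that they can be found or recognized efficiently. Let $\delta=(1-2\gamma)/5$.

\begin{theorem}
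\label{thm:main}
Let $\ell$ be $\lmod$ or $\lmul$. There is a constant $A$, depending only on
$\mathcal O$ and $\gamma$, such that for all integers $m\ge A$ and $S,d\ge1$,
the $(S,d)$-explainable widths in $[m,m^{1+\delta}]$ are covered by at most
$Ad$ intervals of the form $[z,\;z\,(S\log m)^A]$.
\end{theorem}

The proof uses explainable widths in two ways. Two of them suffice to switch a
quantifier of a circuit from $\forall$ to $\exists$ or back, so many of them
collapse many blocks into one. On the other hand, explanations are shallow, so
a quantified circuit with $O(d)$ blocks can evaluate them while being much
smaller than the width. Together, these facts give a small circuit for a
function that was defined not to have one.

\subsection{Certifying Explanations}

For the rest of this section we fix $m$, $S$ and $d$. We say \emph{explainable}
for an $(S,d)$-explainable width in $[m,m^{1+\delta}]$. All constants and
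algorithms depend only on $\mathcal O$, $\gamma$ and $\ell$, and $m$ is
sufficiently large. Let
\[
  K=(S\log m)^{c_1},\qquad e=\lfloor m^{1/2-\delta}\rfloor ,
\]
where the constant $c_1\ge1$ is large enough for $K$ to exceed the finitely
many factors of the form $(S\log m)^{O(1)}$ that occur below. If
$K^2>m^\delta$, the single interval $[m,K^2m]$ proves the theorem. Also, depth
never exceeds size. So we may assume that
\begin{equation}
\label{eq:range}
  K^2\le m^\delta\qquad\text{and}\qquad d\le S\le m^{\delta/2}.
\end{equation}

The \emph{code} of a formula lists, for each node, its label, its width, its
children, and a level in $\{0,\dots,d\}$ that exceeds the levels of its
children. Numerals are written without leading zeros. Since
$\gamma(1+\delta)\le1/2-2\delta$, an $(S,d)$-formula at a width
$n\le m^{1+\delta}$ has a code of $O(Sm^{1/2-2\delta})$ bits, which we pad to
exactly $e$ bits. Any $e$-bit string that is not the code of a formula of size
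at most $S$ stands for the formula $\bot$. We write $\Eval_n(E,p)$ for the
truth value of $E\in\{0,1\}^e$ at the instance $p$ of width $n$. For
$m\le n\le m^{1+\delta}$, it can be computed from $(1^n,S,d,E,p)$ in two ways.

\begin{description}
\item[(E1)] A multi-tape machine computes it in time $n(S\log m)^{O(1)}$. There
  are at most $S$ nodes, and each applies an admissible operator to an input of
  length $O(S^2n)$.
\item[(E2)] It is a composition of $d+2$ logspace functions from a fixed finite
  set, with intermediate strings of length at most $m^3$. The first function
  checks the code and appends a table with an entry for each node, holding the
  values of the leaves and zero elsewhere. Each of the next $d$ recomputes all
  inner entries from the current entries of their children. The last one
  returns the entry of the root.
\end{description}

An explanation alone is not a certificate of unsolvability, since its soundness
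must be checked too, and there may be exponentially many sound codes. However,
the soundness of many codes can be expressed by one unsolvable instance of a
larger width, and that instance has an explanation of its own. The next lemma
shows that a short list of these second explanations is enough.

\begin{lemma}
\label{lem:cover}
Let $n$ and $n'\ge Kn$ be explainable. There are codes $F_0,\dots,F_e$ and a
template $p'(\EE)$ of width $n'$, whose variables are the bits of a tuple
$\EE=(E_1,\dots,E_e)$ of $e$-bit strings, such that an instance $p$ of width
$n$ is unsolvable if and only if
\begin{equation}
\label{eq:cert}
  \exists\EE,i,j.\ \ \Eval_n(E_i,p)\ \land\ \Eval_{n'}(F_j,p'(\EE)).
\end{equation}
The template is computable in logarithmic space from $1^m$ and a bounded number
of integers below $m^2$.
\end{lemma}

\begin{proof}
Consider a machine that reads $\EE$, an index $i$, an instance $p$ and a value
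$x$, and accepts if $\Eval_n(E_i,p)$ holds and $x$ solves $p$. Since
$e^2\le n$, it runs in time $n(S\log m)^{O(1)}$ by~(E1). Apply
Proposition~\ref{prop:cook} and quantify $i$, $p$ and $x$ existentially. This
gives an existential circuit of size $n(S\log m)^{O(1)}$ that is true at $\EE$
exactly when some $E_i$ is unsound at width $n$. As $n'\ge Kn$,
Lemma~\ref{lem:encode} turns it into a template of width $n'$ such that
\begin{equation}
\label{eq:allsound}
  p'(\EE)\text{ is unsolvable}\iff E_1,\dots,E_e\text{ are sound at width }n .
\end{equation}
The construction needs only $n$, $n'$, $S$, $d$, $e$ and the time bound.

Say that a code $F$ \emph{covers} $E$ if $E$ is an entry of some tuple $\EE$
for which $\Eval_{n'}(F,p'(\EE))$ holds. Let $R\subseteq\{0,1\}^e$ be a
non-empty set of strings that are sound at width $n$. For each $\EE\in R^e$,
the instance $p'(\EE)$ is unsolvable, so it has an explanation with an $e$-bit
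code. Hence one code $F$, sound at width $n'$, explains $p'(\EE)$ for at least
$|R|^e/2^e$ of these tuples. If $R'$ is the set of strings in $R$ covered by
$F$, then all those tuples lie in $(R')^e$. It follows that $|R'|\ge|R|/2$.

Start with the set of all sound strings, choose such an $F$, remove the strings
that it covers, and repeat. After at most $e+1$ rounds nothing is left. Filling
up with $\bot$ if necessary, we get codes $F_0,\dots,F_e$ that are sound at
width $n'$ and together cover every string that is sound at width $n$.

If $p$ is unsolvable, it has an explanation $E$, and some $F_j$ covers $E$.
So~\eqref{eq:cert} holds. Conversely, suppose that~\eqref{eq:cert} holds. Since
$F_j$ is sound, $p'(\EE)$ is unsolvable. By~\eqref{eq:allsound}, $E_i$ is
sound, and so $p$ is unsolvable.
\qed
\end{proof}

\subsection{Removing and Adding Quantifiers}

Lemma~\ref{lem:cover} expresses unsolvability by an existential statement. With
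the encoding of Section~\ref{sec:encoding}, this applies to any circuit.

\begin{lemma}
\label{lem:switch}
Let $n$ and $n'\ge Kn$ be explainable, let $\{Q,Q'\}=\{\exists,\forall\}$, and
let $C(u,v)$ be a circuit of size at most $n/K$. There is a circuit $C'(u',v)$
of size at most $Kn'$ such that $Qu.\,C(u,v)$ is equivalent to
$Q'u'.\,C'(u',v)$. It is computable in logarithmic space from $C$, $Q$, $1^m$
and an advice string of $O(e^2)$ bits that does not depend on $C$.
\end{lemma}

\begin{proof}
Let $Q=\forall$. Lemma~\ref{lem:encode}, applied to $\lnot C$, gives a template
$p(v)$ of width $n$ that is unsolvable exactly when $\forall u.\,C(u,v)$.
Consider a machine that reads $\EE$, $i$, $j$, the codes $F_0,\dots,F_e$ and
two instances, and performs the two evaluations in~\eqref{eq:cert}. By~(E1) and
Proposition~\ref{prop:cook}, it has an existential circuit of size
$n'(S\log m)^{O(1)}$. Substitute the codes from Lemma~\ref{lem:cover} and the
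templates $p(v)$ and $p'(\EE)$ for the corresponding inputs, and quantify
$\EE$, $i$ and $j$ existentially. The result is equivalent to
$\forall u.\,C(u,v)$. Each step takes logarithmic space, given the advice
$F_0,\dots,F_e$ and a bounded number of integers below $m^2$. For $Q=\exists$,
apply this construction to $\lnot C$ and negate the result.
\qed
\end{proof}

In the other direction, additional blocks make circuits smaller. The next lemma
is Nepomnja\v{s}\v{c}i\u{\i}'s construction~\cite{Nep70}, applied to a
composition. Both the number of blocks and the size grow only linearly with the
number of functions composed.

\begin{lemma}
\label{lem:speedup}
Fix a finite set of logspace functions on strings, and let $G_1,\dots,G_r$
belong to it. Let $w_0$ be a string that depends on Boolean variables $v$, and
let $w_i=G_i(w_{i-1})$. Suppose that all $w_i$ have length at most $m^3$ for
all $v$, and that a circuit of size $s$ decides, given $v$, $j$ and $\sigma$,
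whether symbol $j$ of $w_0$ is $\sigma$. Then some quantified circuit with
$O(r)$ blocks and size $O(s+r\sqrt m)$ is true at $v$ exactly when $w_r$ begins
with $1$. The constants depend only on the fixed set.
\end{lemma}

\begin{proof}
Regard all strings as padded with blanks. For each $G$ in the set, take a
deterministic logspace machine that has $w$ on its read-only input tape, starts
with $(j,\sigma)$ on its work tape, and accepts if symbol $j$ of $G(w)$ is
$\sigma$. We may assume that it has a single accepting configuration and that
halting configurations repeat. For the inputs considered, a configuration has
$O(\log m)$ bits, which include the position of the input head. Extend the
transition function arbitrarily to all bit strings of that length. With
$H=\lceil m^{1/3}\rceil$, there is a constant $h$ such that each machine halts
within $H^h$ steps.

A prover and a refuter play a game on claims $(i,j,\sigma)$, meaning that
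symbol $j$ of $w_i$ is $\sigma$. The first claim says that $w_r$ begins with
$1$. For $i\ge1$, a claim asserts that the machine for $G_i$, on input
$w_{i-1}$, goes from a known initial configuration to the accepting one in
$H^h$ steps. The prover lists $H-1$ configurations that divide this run into
equal parts, and the refuter selects one part. After $h$ such rounds, the
assertion is that a configuration $\pi$ leads to a configuration $\pi'$ in one
step. Let $j'$ be the position of the input head in $\pi$. The prover names a
symbol $\sigma'$, and loses unless $\pi$ leads to $\pi'$ on reading $\sigma'$.
The game then continues with the claim $(i-1,j',\sigma')$. A claim with $i=0$
is decided by the given circuit.

From a true claim, the prover wins by answering truthfully. From a false claim,
the refuter can always select a part whose assertion is false. At the final
step, either the prover loses or $\sigma'$ is not the actual symbol, so that
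the next claim is false as well. Hence the prover has a winning strategy
exactly when $w_r$ begins with $1$.

Each move becomes a block of quantifiers. There are $O(r)$ moves, each of
$O(H\log m)$ bits. The winner is determined by $O(r)$ selections from lists of
$H+1$ configurations, $r$ tests of a transition, and one copy of the given
circuit. This takes size $O(s+rH\log^{O(1)}m)=O(s+r\sqrt m)$.
\qed
\end{proof}

\subsection{Diagonalization}

The last ingredient is Kannan's construction~\cite{Kan82}, in a version for
existential circuits that keeps the definition of the function nearly as small
as its lower bound.

\begin{lemma}
\label{lem:hard}
For every sufficiently large power of two $N$, there is a Boolean function $f$
on $\{0,1\}^{\log N}$ with the following properties. It has no existential
circuit of size at most $N/\log^2N$. It has a quantified circuit with five
blocks and size $N\log^{O(1)}N$, computable in logarithmic space from $1^N$.
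\end{lemma}

\begin{proof}
An existential circuit of size at most $N/\log^2N$ with $\log N$ free inputs
can be described by a string $D$ of $N-1$ bits. Let $\Acc(D,y,g)$ say that $D$
describes such a circuit, and that $g$ assigns values to its nodes that agree
with $y$ on the free inputs, respect all gates, and give output $1$. This can
be checked in time $N\log^{O(1)}N$ by sorting. For a truth table
$w\in\{0,1\}^N$, let
\[
  \Easy(w):=\exists D\,\forall y,g\,\exists g'.\
  (\Acc(D,y,g)\Rightarrow w_y)\land(w_y\Rightarrow\Acc(D,y,g')).
\]
The table of every such circuit is easy. Each $D$ serves for only one $w$, so
some table is not easy. Let $f$ have the lexicographically first such table.
Then
\[
  f(y)\iff\exists w.\ w_y\land\lnot\Easy(w)\land
  \forall w'.\,(w'<w\Rightarrow\Easy(w')).
\]
This has a prenex form with prefix $\exists\forall\exists\forall\exists$ whose
matrix can be decided in time $N\log^{O(1)}N$. Apply
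Proposition~\ref{prop:cook} to the matrix, and add the new variables to the
last block.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $k=c_2d$, for an integer constant $c_2$ determined below. We show that
there is no chain of explainable widths
\[
  n_1<n_2<\dots<n_{2k+13}\qquad\text{with}\qquad n_{t+1}\ge K^2n_t .
\]
This suffices: if we repeatedly cover the least uncovered explainable width $z$
by $[z,K^2z]$, we then use at most $2k+12$ intervals, and any sufficiently
large $A\ge\max(2c_1,2c_2+12)$ will do.

Suppose that such a chain exists. Take a quantified circuit of size at most
$n_t/K$. By Lemma~\ref{lem:switch} with the widths $n_t$ and $n_{t+1}$, we can
switch its innermost block, which then merges with the preceding block if there
is one. The new size is at most $Kn_{t+1}\le n_{t+2}/K$. By induction we obtain
the following, whenever $t+2r\le2k+13$.
\begin{itemize}
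\item[$(*)$] A quantified circuit with at most $r$ blocks and size at most
  $n_t/K$ is turned, by at most $r$ switches, into an equivalent one that has a
  single block of whichever kind we choose and size at most $n_{t+2r}/K$.
\end{itemize}

Let $N$ be the power of two with $n_{2k+1}\le N<2n_{2k+1}$, and take $f$ from
Lemma~\ref{lem:hard}. Its five-block circuit has size at most
$Kn_{2k+1}\le n_{2k+2}/K$. By~$(*)$, there is a circuit $C$ of size at most
$n_{2k+12}/K$ such that $f(y)$ is equivalent to $\forall u.\,C(u,y)$. Put
$n=n_{2k+12}$ and $n'=n_{2k+13}$, and let $p(y)$ be the template of width $n$
that Lemma~\ref{lem:encode} gives for $\lnot C$. By Lemma~\ref{lem:cover},
\begin{equation}
\label{eq:f}
  f(y)\iff\exists\EE,i,j.\ \
  \Eval_n(E_i,p(y))\ \land\ \Eval_{n'}(F_j,p'(\EE)).
\end{equation}

The template $p$ was produced by the algorithm of Lemma~\ref{lem:hard}, at most
five switches, and the algorithm of Lemma~\ref{lem:encode}. This is a bounded
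number of logspace steps, whatever the value of $k$. So a fixed logspace
algorithm computes $p$, $p'$ and $F_0,\dots,F_e$ from $1^m$ and an advice
string $\alpha$ of $O(e^2)$ bits. The advice consists of at most six lists of
$e+1$ codes and a bounded number of integers below $m^2$.

Now let $w_0=(\alpha,y,\EE,i,j,1^m)$. The arguments of either evaluation
in~\eqref{eq:f} are a fixed logspace function of $w_0$. By~(E2), each of the
two conjuncts is therefore obtained from $w_0$ by $d+3$ logspace functions from
a fixed finite set, with all strings of length at most $m^3$. Apart from the
padding $1^m$, the string $w_0$ has length $O(e^2)$. Hence its symbols are
decided by a circuit of size $O(e^2\log m)$ in which $\alpha$ is hard-wired.

Apply Lemma~\ref{lem:speedup} to both conjuncts, and put~\eqref{eq:f} in prenex
form. We get a quantified circuit for $f$ with at most $c_2d$ blocks, where
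$c_2$ depends only on the fixed set of functions. This is our choice of $c_2$.
By~\eqref{eq:range} and $\delta<1/5$, the size of the circuit is
\[
  O(e^2\log m+d\sqrt m)=O(m^{1-2\delta}\log m),
\]
which for large $m$ is at most $m^{1-\delta}\le n_1/K$. By~$(*)$ with $t=1$ and
$r=k$, the function $f$ has an existential circuit of size at most
$n_{2k+1}/K\le N/\log^2N$. This contradicts Lemma~\ref{lem:hard}.
\qed
\end{proof}

\section{Lower Bounds for Word-Level Reasoning}

We now turn Theorem~\ref{thm:main} into bounds on size, depth and time. All of
them follow from one tradeoff.

\begin{corollary}
\label{cor:tradeoff}
For every $\eta>0$ there is $\theta_0>0$ with the following property. Let
$S(n)$ and $d(n)$ be positive integers that, for all large $n$, are
non-decreasing in $n$ and satisfy
\[
  d(n)\,\log(S(n)\log n)\le\theta_0\log n .
\]
Then the set of widths $n$ that are $(S(n),d(n))$-explainable is $\eta$-sparse.
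\end{corollary}

\begin{proof}
Take a large $m_0$ and let $m_{i+1}=\lfloor m_i^{1+\delta}\rfloor$. Apply
Theorem~\ref{thm:main} with $m=m_i$, $S=S(m_{i+1})$ and $d=d(m_{i+1})$. Each of
its intervals contributes at most $1+A\log(S\log m)\le2A\log(S\log m)$ to the
sum of $1/n$, and contains at most that many powers of two. So the explainable
widths in $[m_i,m_{i+1}]$ contribute at most $2A^2\theta_0\log m_{i+1}$ to
either quantity. The ratios $\log m_{i+1}/\log m_i$ lie between $1+\delta/2$
and $1+\delta$. Hence the total contribution of the widths up to $N$ is
$O(A^2\theta_0\delta^{-1}\log N)+O(1)$, and it remains to choose $\theta_0$
small enough.
\qed
\end{proof}

\subsection{Invertibility Conditions}

\begin{corollary}
\label{cor:ic}
Let $\ell$ be $\lmod$ or $\lmul$. For every $\eta>0$ there is $\theta>0$ such
that the following holds for each class below of formulas over $\mathcal O$
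with short numerals. For all $n$ outside an $\eta$-sparse set, the class
contains no invertibility condition for $\ell$ at width $n$, and some
unsolvable instance of width $n$ has no explanation in the class.
\begin{enumerate}
\item The formulas of size at most $\theta\log n/\log\log n$.
\item For any fixed $d\ge1$, the formulas of depth at most $d$ and size at most
  $n^{\theta/d}$.
\item The formulas of depth at most $\theta\sqrt{\log n}$ in which every node
  has at most three children and width at most $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $S$ and $d$ be the bounds on size and depth for the class. In the first
class we can take $d=S$, and in the third $S=3^{d+1}$. If either conclusion
fails at width $n$, then $n$ is $(S+2,d+1)$-explainable. For $\theta\le1$ and
large $n$, all three classes satisfy
$(d+1)\log((S+2)\log n)\le3\theta\log n$. Apply Corollary~\ref{cor:tradeoff}
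with $\theta=\min(1,\theta_0/3)$.
\qed
\end{proof}

In particular, neither literal has conditions of bounded size with short
numerals. The same bounds, with a smaller $\theta$, hold for the pair of
constraints
\[
  x\band a\teq0\quad\land\quad x\bmod b\teq c ,
\]
because replacing $a$ by $\bnot a$ turns its solvability into that of $\lmod$.
Each of the two constraints alone has a condition in~\cite{NPRBT18}.

The third class contains the terms studied by Ajtai~\cite{Ajt13}, since his
operations are admissible and his constants are $0$, $1$, $\bnot0$ and $n$. His
statement has a single parameter. To match it, store $a$, $b$ and $c$ in three
quarters of one word, from which his operations can extract them. A formula for
this problem at width $n$ gives one for $\lmod$ at width $n/4$, with a constant
factor in size and an additive constant in depth.

\subsection{Programs with Lookup Tables}

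A \emph{program at width $n$} is a finite list of instructions for a random
access machine with $n$-bit words and addresses. An instruction applies an
operator from $\mathcal O$ to at most three cells or short numerals, loads or
stores through an address held in a cell, jumps conditionally, accepts, or
rejects. Addresses written in instructions are short. At the start, the first
cells hold the instance. The other cells with short addresses hold short
values, which form an arbitrary table belonging to the program. All remaining
cells hold $0$.

\begin{corollary}
\label{cor:ram}
Let $\ell$ be $\lmod$ or $\lmul$. For every $\eta>0$ there is $\theta>0$ such
that, for all $n$ outside an $\eta$-sparse set, there is an unsolvable instance
of width $n$ on which every program that decides solvability at width $n$ takes
more than $\theta\log n/\log\log n$ steps.
\end{corollary}

\begin{proof}
Suppose that a correct program rejects $p$ within $T$ steps. Follow this run
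symbolically, with one node for each word that it computes. Form the
conjunction of the following facts about the run: the outcome of each
conditional jump; for each two memory accesses, whether their addresses are
equal; and for each read of a cell not yet written, either the value of its
address, if that is short, or else that the address exceeds the largest short
numeral. The value obtained by such a read is a parameter, a short numeral or
$0$, and becomes a leaf.

By induction on the steps, on any instance that satisfies the conjunction the
program executes the same instructions and computes the values of the same
nodes. It therefore rejects, and the instance is unsolvable. So the conjunction
is an explanation of $p$, and it is an $(O(T^2),O(T))$-formula. For
$T=\lfloor\theta\log n/\log\log n\rfloor$ and small $\theta$, these bounds
satisfy the hypothesis of Corollary~\ref{cor:tradeoff}. Outside an
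$\eta$-sparse set of widths, some unsolvable $p$ thus has no such explanation.
\qed
\end{proof}

\subsection{Instantiation with Choice Expressions}

The procedure $\mathsf{solve}$ of~\cite{NPRBT18} treats a linear literal one
operator at a time. Where there is no inverse, it introduces a choice
expression $\varepsilon y.\,(\phi\Rightarrow l[y])$, where $\phi$ is an
invertibility condition for $l$. Here $l[y]$ has the form $g(y)\bowtie t$, and
$g$ is the identity or a single operator of that paper, possibly with a second
argument $s$. The terms $s$ and $t$ do not contain $y$. We call such choice
expressions \emph{basic}; they may be nested within $s$ and $t$.

\begin{example}
Take $\lmod$ at width $2$, with $a=1$, $b=2$ and $c=1$. Then $x=1$ is a
solution. The choice expression for $y\bmod2\teq1$ may denote $3$. The
remaining literal $x\band1\teq3$ is then unsolvable, so the term $r$ returned
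by $\mathsf{solve}$ may denote $0$, which is not a solution. The equivalence
$\ell[r]\Leftrightarrow\exists x.\,\ell[x]$, stated for all linear literals
in~\cite[Sect.~3]{NPRBT18}, thus fails for some values of the choice
expressions. Instantiating with $r$ remains sound.
\exqed
\end{example}

This cannot be repaired by a bounded number of better terms of the same kind.
Call a set $R$ of terms over the parameters \emph{complete} at width $n$ if
$\bigvee_{r\in R}\ell[r]$ holds at every solvable instance, whichever permitted
values the choice expressions take.

\begin{corollary}
\label{cor:choice}
Let $\ell$ be $\lmod$ or $\lmul$. For all $\eta>0$ and $S_0$ there is
$\theta>0$ such that the following holds for all $n$ outside an $\eta$-sparse
set. Every complete set of terms of size at most $S_0$, built from the
parameters, short numerals, operators in $\mathcal O$ and basic choice
expressions, has more than $n^\theta$ members.
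\end{corollary}

\begin{proof}
We show that for each of the finitely many forms of $l$, some admissible
operator maps $s$ and $t$ to a solution whenever there is one. Add these
operators to $\mathcal O$ and substitute them for the choice expressions. Then
$\bigvee_{r\in R}\ell[r]$ is an invertibility condition of bounded depth and
size $O(|R|)$, and part~2 of Corollary~\ref{cor:ic} applies.

Shifts of $s$ by $y$ were treated in Section~\ref{sec:prelim}. In the other
cases, note that the values $v$ with $v\bowtie t$ form at most two unsigned
intervals. For the left endpoint $z$ of each, it suffices to compute a $y$ such
that $g(y)$ is the least value of $g$ that is at least $z$, if there is such a
value, and then to test the candidates.

The identity, $\bnot y$, $-y$ and $y+s$ are inverted directly. For bit-wise and
and or, concatenation, extraction and shifts of $y$, the range of $g$ is a
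union of at most two sets defined by prescribing some bits. A scan finds its
least member that is at least $z$, and a preimage can be read off. For
$y\bmod s$, $y\div s$ and $s\div y$, take $y=z$, $y=z\cdot s$ and $y=s\div z$,
respectively. The range of $s\bmod y$ is $\{v:2v<s\}\cup\{s\}$, so take $y=s-z$
if $2z<s$ as integers, and $y=0$ otherwise. For $y\cdot s$, the case $s=0$ is
trivial. If $s=2^hs'$ with $s'$ odd, the range consists of the multiples of
$2^h$, and a preimage is obtained from the inverse of $s'$ modulo $2^w$, where
$w$ is the width. Newton iteration computes this inverse in quasi-linear
time~\cite{BZ10}. It also equals $\sum_{i<w}(1-s')^i\bmod2^w$, which is
computable in logarithmic space because iterated multiplication
is~\cite{HAB02}.
\qed
\end{proof}

\section{Conclusion}

Invertibility conditions of bounded size with short numerals do not extend from
one operator to two, or from one constraint to two. No finite set of admissible
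operators changes this, and neither does replacing the condition by arbitrarily
many lemmas of bounded size with short numerals. These results are asymptotic.
They give no numerical bound at a particular width such as 64, and the proof
does not exhibit the hard instances.

Several questions remain open. We do not know whether the bounds hold at every
large width, or for all $\gamma<1$. For a single invertibility condition, they
may hold even with arbitrary numerals. We exclude conjunctions of any number of
formulas of bounded size, but disjunctions only of $n^\theta$ such formulas,
for a small $\theta>0$. Removing that limit would show that some solvable
instance has no solution given by a small term with short numerals. Finally,
the true size of a condition for $\lmod$ is presumably much larger than our
bound, although a superpolynomial lower bound would imply
$\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

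\end{document}
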